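# Worst-Case Synergy Between Sufficient Changes and Sparse Mixing: $2D-1$ Domains for $D$ Children per Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis with $n$ latent variables is identifiable from $2n+1$ sufficiently different domains. Li et al. (2025) proposed that, under sparse mixing, it is enough to check the underlying rank condition on small sets of latent variables and to select a solution with the fewest edges. We determine how far such a guarantee can go if it must hold for every mixing function in which each latent variable has at most $D$ children. First, the usual rank condition cannot be localized. We construct non-identifiable models with $D=6$ and $n-1$ domains in which it holds on every set of $cn$ latent variables, for a constant $c>0$. Second, no condition on the latent distributions can work with $2D-3$ domains, and $2D-2$ domains fail on an open set of distributions. Third, this bound is sharp: $2D-1$ generic domains identify all such mixing functions simultaneously, for any $n$. With $2D+3$ domains, genericity can be replaced by an explicit condition on each latent variable separately, which Student-$t$ variables with distinct locations satisfy.

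## 1 Introduction

Disentangled representation learning asks for the latent variables $\mathbf z$ behind observations $\mathbf x=g(\mathbf z)$. When $g$ is nonlinear, independence of the latent variables does not determine them (Hyvärinen & Pajunen, 1999).

Two kinds of additional structure are commonly used. The first is a change of the latent distribution across domains, for which the standard guarantee uses $2n+1$ domains (Hyvärinen et al., 2019; Kong et al., 2022). The second is sparsity of the Jacobian of $g$ (Zheng et al., 2022). Li et al. (2025) combine them. Their Theorem 2 states that a set $\mathbf z_a$ of latent variables singled out by the mixing graph is identifiable from about $2|\mathbf z_a|+1$ domains. Appendix B discusses further related work.

That statement is attractive because it puts no genericity or faithfulness assumption on $g$. For the same reason, it has to survive mixing functions that are adapted to the domains. This leads to our question: *how many domains does it take to identify every mixing function of a given sparsity?*

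For generic domains the answer is $\mathbf{2D-1}$, where $D$ bounds the number of observed variables that one latent variable influences. The lower bound (Theorem 2) hides an entangling transformation by charging half of its edges to the true model and half to the estimate. The upper bounds (Theorems 3 and 4) show that this is essentially optimal: an entangled pair of true and estimated variables must have many children between them.

The upper bounds use high-order changes of single variables. Second-order changes of small sets, as used by Li et al., cannot replace them (Theorem 1). In particular, their Theorem 2 does not hold as stated.

## 2 Preliminaries

In domain $u\in\{0,\dots,m-1\}$ the data are generated by

$$
p_u(\mathbf z)=\prod_{i=1}^n p_{u,i}(z_i),\qquad \mathbf x=g(\mathbf z). \tag{1}
$$

We also call the $z_i$ sources. Two assumptions hold throughout, with smooth meaning $C^\infty$.

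- **A1 (Positive Densities).** Each $p_{u,i}$ is a smooth positive density on $\mathbb R$.
- **A2 (Invertible Mixing).** The map $g:\mathbb R^n\to\mathbb R^d$, $d\ge n$, is a smooth diffeomorphism onto its image.

A *solution* is a model $(\hat g,q)$ of the same form, with the same image and the same law of $\mathbf x$ in every domain. Its latent vector $\hat{\mathbf z}$ is related to $\mathbf z$ by the diffeomorphism $\mathbf z=g^{-1}(\hat g(\hat{\mathbf z}))$.

| Symbol | Description |
|---|---|
| $\mathrm{Ch}(z_i)$ | Children of $z_i$: all $k$ with $\partial g_k/\partial z_i\not\equiv0$. Each is one *edge*. |
| $\mathrm{Ch}(\hat z_j)$ | Children of $\hat z_j$ under $\hat g$ |
| $r_i$ | The curve $(\log (p_{u,i}/p_{0,i}))_{u=1}^{m-1}$ in $\mathbb R^{m-1}$ |
| $\hat r_j$ | The same curve for $q$ |
| $Z_i,\ W_j$ | The vector fields $\partial/\partial z_i$ and $\partial/\partial\hat z_j$ |

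The Jacobian determinant cancels from likelihood ratios, so

$$
R:=\sum_i r_i(z_i)=\sum_j\hat r_j(\hat z_j). \tag{2}
$$

**Definition 1 (Identifiability).** A solution is *disentangled* if each $z_i$ is an invertible function of one $\hat z_j$. The model is *identifiable* if every solution with the minimal number of edges is disentangled.

A disentangled solution has exactly as many edges as $g$. Hence the model is identifiable if and only if every solution with no more edges than $g$ is disentangled.

**Definition 2 (Order-$L$ Changes).** A set $S$ of sources has *order-$L$ changes* at $\mathbf z$ if the derivatives $r_i^{(s)}(z_i)$, for $i\in S$ and $1\le s\le L$, are linearly independent.

This requires $m\ge L|S|+1$. The standard assumption is the case $L=2$, $S=[n]$.

We give the space of latent distributions $(p_{u,i})$ the topology of locally uniform convergence of all derivatives. It is a Baire space. A property is *generic* if it holds on a countable intersection of dense open sets.

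## 3 Limits of the Gains from Sufficient Changes and Sparse Mixing

We first give a lower bound for local rank conditions (**Theorem 1**) and one for arbitrary conditions (**Theorem 2**). We then come within four domains of the threshold under an explicit condition (**Theorem 3**) and attain it for generic domains (**Theorem 4**).

### 3.1 Non-identifiability under Local Sufficient Changes

**Theorem 1 (Lower Bound for Local Rank Conditions).** *For every $L\ge2$ there is $c>0$ such that, for infinitely many $n$, some model with $d=n$ and $m=n-1$ has the following properties.*

1. *Every source has at most $L+4$ children, and each of $x_1,\dots,x_{n-2}$ has $L+2$ parents.*
2. *At every point, every set $S$ with $|S|\le cn$ has order-$1$ changes within the domains $0,\dots,|S|$ and order-$L$ changes within the domains $0,\dots,L|S|$.*
3. *There is a solution with no more edges than $g$ in which no source is a function of a single estimated variable. In particular, the model is not identifiable.*

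**Intuition of the Theoretical Results.** The proof is in Appendix A.2. The variables $x_1,\dots,x_{n-2}$ are sums of functions of single sources, arranged along an expander graph. The domains are exponential tilts by these variables, which keeps the sources independent. Expansion gives small sets full rank. However, all likelihood ratios are constant on the two-dimensional level sets of $(x_1,\dots,x_{n-2})$, and a flow inside those level sets entangles every source.

**Discussion of Assumptions.** Take $L=2$. Given a source, let $x_a$ be one of its children with $a\le n-2$, and choose $k\le n-2$ so that $x_k$ shares no parent with $x_a$. Assumptions A3 and A4 of Li et al. hold for this pair, because their matrices contain the invertible square matrices of property 2. Their Theorem 2 would therefore identify every source from nine domains, whereas $n-1$ do not suffice.

Their proof assumes that $\partial\log p(\mathbf x\mid u)/\partial\hat z_j$ does not vary with a non-child $x_k$ when the other observed variables are fixed. This does not follow from independence of $\hat z_j$ and $x_k$. Theorem 1 also rules out a repair that imposes the rank condition on all sets of a larger size, unless it uses $\Omega(n)$ domains.

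### 3.2 Non-identifiability under Arbitrary Changes

**Theorem 2 (Lower Bound for All Conditions).** *Let $D\ge2$ and $d=n\ge2D-2$.*

1. *If $m\le2D-3$, then for every choice of latent distributions, some mixing function with at most $D$ children per source gives a non-identifiable model.*
2. *If $m=2D-2$, the same holds for a nonempty open set of latent distributions.*

**Intuition of the Theoretical Results.** The proof is in Appendix A.3. With this few domains, a block of $2D-2$ sources admits an entangling map $\mathbf z\mapsto\hat{\mathbf z}$ that preserves every domain. We observe the first half of $\mathbf z$ and the second half of $\hat{\mathbf z}$. In either model, half of these observed variables have a single parent, so no source has more than $D$ children.

### 3.3 Identifiability with High-Order Changes

**Theorem 3 (Uncertainty Principle for Children).** *Fix any solution and put $\lambda_{ij}=(W_jz_i)(Z_i\hat z_j)$. Suppose that at some point $W_jz_i\ne0$, $\lambda_{ij}\ne1$, and $\{i\}$ has order-$L$ changes. Then*

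$$
|\mathrm{Ch}(z_i)\cup\mathrm{Ch}(\hat z_j)|\ge L-1. \tag{3}
$$

*Consequently, every model with at most $D$ children per source is identifiable under the following assumption.*

- **A3 (High-Order Changes).** *Each single source has order-$(2D+2)$ changes on a dense subset of $\mathbb R$.*

**Intuition of the Theoretical Results.** The proof is in Appendix A.4. Moving $z_i$ and $\hat z_j$ in any order changes only their children. Such motions therefore stay on a manifold whose dimension is at most the left side of (3). Their Lie brackets, applied to (2), confine all derivatives of $r_i$ to a space with at most one more dimension. The exception $\lambda_{ij}=1$ is harmless because $\sum_i\lambda_{ij}=1$.

**Discussion of Assumptions.** A3 can be met with $2D+3$ domains, and it involves neither $g$ nor the solution. For analytic densities, the Wronskian criterion reduces it to the following: the components of each $r_i'$ span a function space of dimension at least $2D+2$. This holds for Student-$t$ sources with $2D+3$ distinct locations, since their scores have distinct complex poles. It fails for Gaussian sources.

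The bound (3) is attained by a known independence-preserving map (Croydon & Sasada, 2020; Letac & Wesołowski, 2024). Let

$$
\kappa=\log\frac{1+2e^{z_1+z_2}}{1+e^{z_1+z_2}},\qquad \hat z_1=z_2+\kappa,\qquad \hat z_2=z_1-\kappa .
$$

This map preserves area and $z_1+z_2$, and it satisfies

$$
e^{-z_1}+2e^{z_2}=e^{\hat z_1}+e^{-\hat z_2},\qquad e^{z_1}+e^{-z_2}=e^{-\hat z_1}+2e^{\hat z_2}.
$$

The exponential family with these three statistics factorizes in both coordinate systems. With a dense $2\times2$ mixing matrix, it gives a non-identifiable model with $D=2$, four domains, and order-$3$ changes for each source.

### 3.4 The Exact Number of Generic Domains

**Theorem 4 (Identification from $2D-1$ Domains).** *Let $D\ge2$ and $m\ge2D-1$, and assume:*

- **A4 (Algebraically Independent Changes).** *For each $i$ and all $t$ in a dense subset of $\mathbb R$, the numbers $p_{u,i}^{(s)}(t)$, with $0\le u<m$ and $s\ge0$, are algebraically independent over $\mathbb Q$.*

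*Then the model is identifiable for every mixing function with at most $D$ children per source. Moreover, A4 is generic.*

A generic set meets every nonempty open set, so Theorems 2 and 4 give the following.

**Corollary 1 (Exact Threshold).** *Let $D\ge2$ and $n\ge2D-2$. Generic latent distributions in $m$ domains make every mixing function with at most $D$ children per source identifiable if and only if $m\ge2D-1$.*

**Intuition of the Theoretical Results.** The proof is in Appendix A.5. Under A4, the $m$ densities of a source can formally be perturbed independently. If the source is entangled, the solution needs $m$ independent directions to absorb these perturbations. Each direction costs a child of the true or the estimated variable.

**Discussion of Assumptions.** The domains are fixed first, and $g$ may then be chosen adversarially. The solution is restricted only by its total number of edges. The example in Section 3.3 shows that A4 cannot be replaced by order-$(m-1)$ changes of each source.

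## 4 Conclusion

Against worst-case mixing with $D$ children per source, sparsity reduces the number of generic domains to exactly $2D-1$. Rank conditions of fixed order on small sets do not deliver this gain.

Several questions remain open. The explicit condition uses four more domains than the generic threshold. We have not excluded that special distributions succeed with $2D-2$ domains. We also do not know whether the two dense observed variables in Theorem 1 can be avoided. All results concern exact identifiability from population distributions.

## Appendix A: Proof

### A.1 Two Auxiliary Lemmas

Call $\hat z_j$ *mixed* if $W_jz_i\not\equiv0$ for at least two indices $i$.

**Lemma 1.** *Suppose each source has at most $D$ children and the solution has no more edges than $g$.*

1. *If $\hat z_j$ is mixed, two of the functions $W_jz_i$ are simultaneously nonzero on a nonempty open set.*
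2. *The mixed variables, if there are any, have at most $D$ children on average.*
3. *If no variable is mixed, the solution is disentangled.*

*Proof.* The matrix $(W_jz_i)$ is invertible everywhere. So for fixed $j$, the open sets $\{W_jz_i\ne0\}$ cover $\mathbb R^n$. If at least two are nonempty, connectedness prevents them from being pairwise disjoint. This proves part 1.

If $\hat z_j$ is not mixed, then $W_j$ is a nowhere vanishing multiple of one $Z_i$, and $\mathrm{Ch}(\hat z_j)=\mathrm{Ch}(z_i)$. Distinct such $j$ give distinct $i$. Removing these pairs from both edge counts proves part 2. If every $j$ is paired, then $g^{-1}\circ\hat g$ is componentwise up to a permutation, which proves part 3. ∎

For $k\ge2$ sources, call a smooth compactly supported vector field $Y$ on $\mathbb R^k$ *invisible* if $\operatorname{div}(p_0Y)=0$ and $YR=0$.

**Lemma 2.** *The flow $\varphi_t$ of an invisible field preserves every $p_u$. If $Yz_i\not\equiv0$, then for all small $t\ne0$ the $i$-th component of $\varphi_t$ is not a function of a single coordinate.*

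*Proof.* We have $\operatorname{div}(p_uY)=e^{R_u}\operatorname{div}(p_0Y)+p_u\,YR_u=0$. The flow is the identity outside a compact set, and every coordinate hyperplane is unbounded. Hence an $i$-th component that depends on one coordinate must equal $z_i$. This fails for small $t\neq0$ at a point where $Yz_i\ne0$. ∎

Suppose $R$ does not depend on the last two coordinates of a chart $(y_1,\dots,y_k)$. Let $\pi$ be the density of $p_0$ in this chart, and let $\Psi$ be smooth with compact support in it. Then

$$
Y=\frac1\pi\left(\frac{\partial\Psi}{\partial y_k}\frac{\partial}{\partial y_{k-1}}-\frac{\partial\Psi}{\partial y_{k-1}}\frac{\partial}{\partial y_k}\right) \tag{4}
$$

is invisible. Its value at a chosen point can be any combination of these two coordinate directions.

### A.2 Lower Bound for Local Rank Conditions

**The graph.** We use the following fact (Hoory et al., 2006, Theorem 4.16). For $\Delta\ge3$ and $\eta>0$ there is $c>0$ such that, for all large $N$, some $\Delta$-regular bipartite graph with $N$ vertices per side has this property: every set $S$ of at most $cN$ left vertices has at least $(\Delta-1-\eta)|S|$ neighbors.

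Take $\Delta=L+2$ and $\eta=1/3$, and pass to a connected component with $n$ vertices per side. Expansion forces $n>cN$, so $n$ is unbounded. Left vertices are sources and right vertices are observed variables. Delete the right vertices $n-1$ and $n$. Two facts follow.

(a) *A set $S$ of at most $cn$ sources has at least $L|S|$ remaining neighbors.* For $|S|=1$ this follows from the degree. For $|S|\ge2$, the number of remaining neighbors is an integer that is at least $(L+\frac23)|S|-2>L|S|-1$.

(b) *The remaining right vertices can be matched into the sources while avoiding any prescribed source.* In a connected regular bipartite graph, a nonempty proper subset $K$ of one side has at least $|K|+1$ neighbors. Hall's theorem therefore applies after one source is removed.

**The mixing function.** Choose $B_1,\dots,B_L\in\mathbb R^{(n-2)\times n}$ with algebraically independent entries on the remaining edges and zeros elsewhere. A minor of $[B_1\cdots B_L]$ is nonzero whenever its support contains a perfect matching.

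By (a) and Hall's theorem, the columns $B_\ell e_i$, for $i\in S$ and $\ell\le L$, are independent whenever $|S|\le cn$. By (b), each column of $B_1$ lies in the span of the others, so $\ker B_1$ contains a vector $\xi$ with no zero entry. Also by (b), $B_1$ has full row rank. Complete it to an invertible matrix $A$ by two rows with no zero entry.

Let $\phi_\ell(t)=\int_0^t\tanh^{\ell-1}(s)\,ds$, applied to vectors coordinatewise, and set

$$
F(\mathbf z)=B_1\mathbf z+\varepsilon\sum_{\ell=2}^L B_\ell\,\phi_\ell(\mathbf z),\qquad g(\mathbf z)=\big(F(\mathbf z),(A\mathbf z)_{n-1},(A\mathbf z)_n\big).
$$

For small $\varepsilon>0$ we have $\sup\|A^{-1}J_g-I\|<1$, where $J_g$ is the Jacobian. So $g$ is a diffeomorphism of $\mathbb R^n$. It satisfies property 1, and $J_g(0)=A$.

**The domains.** Let $p_0$ be the standard Gaussian density. For a matrix $\Theta\in\mathbb R^{(n-2)\times(n-2)}$, let

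$$
p_u(\mathbf z)\propto p_0(\mathbf z)\exp\big((\Theta F(\mathbf z))_u\big),\qquad 1\le u\le n-2 .
$$

Since $F$ is Lipschitz and is a sum of functions of single sources, these are product densities. Moreover,

$$
r_i'(t)=\Theta\Big(B_1e_i+\varepsilon\sum_{\ell=2}^L\tanh^{\ell-1}(t)\,B_\ell e_i\Big).
$$

The Wronskian of $1,\tanh,\dots,\tanh^{L-1}$ is a nonzero constant times a power of $\tanh'$, so it never vanishes. Hence at every point, $r_i',\dots,r_i^{(L)}$ span the same space as $\Theta B_1e_i,\dots,\Theta B_Le_i$.

Choose $\Theta$ so that, for every $|S|\le cn$ and $b\in\{1,L\}$, its first $b|S|$ rows are injective on the span of $\{B_\ell e_i:i\in S,\ \ell\le b\}$. This excludes only finitely many proper algebraic sets, none depending on $\varepsilon$. The order-$L$ part of property 2 follows. The order-$1$ part follows for small $\varepsilon$, since $r_i'=\Theta B_1e_i+O(\varepsilon)$ uniformly.

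**The second solution.** In the chart $\mathbf y=g(\mathbf z)$, the function $R$ does not depend on $y_{n-1}$ or $y_n$. The first $n-2$ entries of $A\xi$ vanish, so (4) gives an invisible field with $Y(0)=\xi$ in the coordinates $\mathbf z$.

By Lemma 2, $\hat g=g\circ\varphi_t$ with $q=p$ is a solution. For small $t\ne0$, no component of $\mathbf z=\varphi_t(\hat{\mathbf z})$ is a function of one coordinate. The flow preserves $y_1,\dots,y_{n-2}$, so $\hat g_k=g_k$ for $k\le n-2$. The last two components of $g$ already have all possible edges. This proves property 3. ∎

### A.3 Lower Bound for All Conditions

Put $a=D-1$ and $k=2a$. We work with the first $k$ sources and observe the others directly. We first find a nonzero invisible field on $\mathbb R^k$.

*Case $m\le k-1$.* Here $R$ has at most $k-2$ components. Near a point where its rank is maximal, the constant rank theorem gives a chart in which $R$ does not depend on the last two coordinates. Now use (4).

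*Case $m=k$.* Let $U$ be the open ball of radius $2$ about the origin, and suppose that

$$
\operatorname{rank}J_R(e_1)=k-1,\qquad R(e_1)\notin R(\partial U). \tag{5}
$$

This is an open condition on the latent distributions. It holds for $p_0=\mathcal N(0,I)$, $p_1=\mathcal N(0,I/2)$ and $p_u=\mathcal N(e_{u+1},I)$ for $2\le u<k$, because then $R=(-|\mathbf z|^2/2,z_3,\dots,z_k)$ up to a constant.

Define a vector field $X$ by $X\cdot\xi=\det(\nabla R_1,\dots,\nabla R_{k-1},\xi)$. Then $XR=0$, and $\operatorname{div}X=0$ because $dR_1\wedge\dots\wedge dR_{k-1}$ is closed. Under (5), choose a smooth $\psi$ that equals $1$ at $R(e_1)$ and vanishes near $R(\partial U)$. The field $Y=\mathbf 1_U\,\psi(R)X/p_0$ is smooth, invisible, and nonzero at $e_1$.

In either case, let $\varphi_t$ be the flow and define

$$
g(\mathbf z)=\big(z_1,\dots,z_a,\ \varphi_t(\mathbf z)_{a+1},\dots,\varphi_t(\mathbf z)_k\big).
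$$

For small $t\ne0$, $J_g$ is uniformly close to the identity, so $g$ is a diffeomorphism. The map $\hat g=g\circ\varphi_{-t}$ is

$$
\hat g(\hat{\mathbf z})=\big(\varphi_{-t}(\hat{\mathbf z})_1,\dots,\varphi_{-t}(\hat{\mathbf z})_a,\ \hat z_{a+1},\dots,\hat z_k\big).
$$

Both maps have at most $a+1=D$ children per source. By Lemma 2, they produce the same observed laws from the same latent distributions, and neither is disentangled with respect to the other. Take as the true mixing function one that has at least as many edges as the other. The resulting model is not identifiable. ∎

### A.4 Uncertainty Principle for Children

Write $K=\mathrm{Ch}(z_i)\cup\mathrm{Ch}(\hat z_j)$, $Z=Z_i$ and $W=W_j$, and put

$$
\alpha=Z\hat z_j,\qquad\beta=Wz_i,\qquad\rho=r_i'(z_i),\qquad\sigma=\hat r_j'(\hat z_j).
$$

By (2), $ZR=\rho$ and $WR=\sigma$. The hypotheses are open conditions, so they hold on a nonempty open set, which we may shrink freely.

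Let $\mathcal E$ be the common kernel of the forms $dx_k$, $k\notin K$. After shrinking, it has constant rank. This rank is at most $|K|$, since $J_g$ is injective. The sections of $\mathcal E$ include $Z$ and $W$ and are closed under Lie brackets. Define

$$
V=dR(\mathcal E)+\operatorname{span}(\rho',\sigma')\subseteq\mathbb R^{m-1},
$$

and shrink again so that $V$ has constant rank. We have

$$
[Z,W]R=\alpha\sigma'-\beta\rho'\in dR(\mathcal E). \tag{6}
$$

Since $\beta\ne0$, this gives $\dim V\le|K|+1$.

For every section $X$ of $\mathcal E$,

$$
Z(XR)=[Z,X]R+(Xz_i)\rho'\in V,\qquad W(XR)=[W,X]R+(X\hat z_j)\sigma'\in V. \tag{7}
$$

Apply (7) with $X=[Z,W]$, use (6), and discard multiples of $\rho'$ and $\sigma'$. This yields

$$
\alpha^2\sigma''-\beta\rho''\in V,\qquad \alpha\sigma''-\beta^2\rho''\in V .
$$

Subtracting $\alpha$ times the second vector from the first gives $\beta(\alpha\beta-1)\rho''\in V$. As $\alpha\beta=\lambda_{ij}\ne1$, we get $\rho''\in V$, and then $\alpha\sigma''\in V$.

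These two vectors are $Z\rho'$ and $Z\sigma'$. Together with (7), this shows that $Z$ maps all generators of $V$ into $V$, and hence all smooth sections of $V$ into $V$. Starting from $\rho=ZR$, every derivative $r_i^{(s)}(z_i)$ with $s\geq1$ lies in $V$. Thus $L\le|K|+1$, which is (3).

Now assume A3 and take a solution with no more edges than $g$. Suppose $\hat z_j$ is mixed. By Lemma 1 and A3, there is a point where two of the $W_jz_i$ are nonzero and each source has order-$(2D+2)$ changes.

The chain rule gives $\sum_i\lambda_{ij}=W_j\hat z_j=1$. So some $i$ has $W_jz_i\ne0$ and $\lambda_{ij}\ne1$ at this point. By (3), $\hat z_j$ has at least $(2D+1)-D=D+1$ children. This holds for every mixed variable, contradicting part 2 of Lemma 1. Hence no variable is mixed, and the solution is disentangled. ∎

### A.5 Identification from $2D-1$ Domains

**Genericity.** Smooth positive densities form a $G_\delta$ subset of the Fréchet space $C^\infty(\mathbb R)$, so the space of latent distributions is Baire. Fix $i$, a rational $t$, and a nonzero rational polynomial in finitely many of the numbers $p_{u,i}^{(s)}(t)$. Its non-vanishing is an open condition. It is also dense, because every small change of these numbers is realized by small compactly supported perturbations with integral zero. There are countably many such conditions, so A4 is generic.

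**Setting.** Fix a solution and a point $\mathbf z^0$ whose coordinates lie in the dense sets of A4. Replace all functions by their Taylor series at $\mathbf z^0$, viewed in the fraction field $\mathbb F$ of $\mathbb R[[\mathbf z-\mathbf z^0]]$. Convergence is not needed. The $Z_l$ and $W_j=\sum_l(W_jz_l)Z_l$ act as derivations of $\mathbb F$. Put

$$
T_i=\{j: W_jz_i\ne0\text{ in }\mathbb F\}.
$$

Call $f\in\mathbb F$ *$i$-inert* if $Z_if=0$ and $W_jf=0$ for at least one $j\in T_i$.

**Lemma 3.** *If $|T_i|\ge2$, the gradients $(Z_1f,\dots,Z_nf)$ of the $i$-inert elements span a subspace of $\mathbb F^n$ of codimension at least $m$.*

*Proof. Step 1: formal perturbations.* Let $\delta:\mathbb F\to\Omega$ be the universal derivation into the Kähler differentials of $\mathbb F$ over $\mathbb Q$. Algebraically independent elements have $\mathbb F$-linearly independent differentials (Eisenbud, 1995, Theorem 16.14). The rule

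$$
Z_l(f\,\delta f_1)=(Z_lf)\,\delta f_1+f\,\delta(Z_lf_1)
$$

makes $\Omega$ a left module over the ring $\mathcal A=\mathbb F[Z_1,\dots,Z_n]$ of differential operators, and $\delta$ commutes with each $Z_l$ (Johnson, 1969).

The matrix $(Z_l\hat z_j)$ is invertible, so there are unique $v_l\in\Omega$ with $\delta\hat z_j=\sum_l(Z_l\hat z_j)v_l$ for all $j$. Define the derivations

$$
v(f)=\sum_l(Z_lf)\,v_l,\qquad\hat\delta=\delta-v .
$$

Then $\hat\delta$ commutes with each $W_j$. Indeed, second derivatives of $f$ cancel in $W_j\hat\delta f-\hat\delta W_jf$, leaving $\sum_l(Z_lf)\omega_l$ for fixed $\omega_l\in\Omega$. This expression vanishes for $f=\hat z_1,\dots,\hat z_n$, so all $\omega_l$ are zero.

*Step 2: two submodules.* Let $a_u=\delta p_{u,i}/p_{u,i}$ and $M=\sum_u\mathcal Aa_u$. For $l\ne i$ we have $Z_la_u=0$. By A4, the elements $\delta p_{u,i}^{(s)}=Z_i^s(p_{u,i}a_u)$ are linearly independent. Hence the $Z_i^sa_u$ form an $\mathbb F$-basis of $M$. Define the *order* of a nonzero element of $M$ as the largest $s$ occurring in it.

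Let $\mathcal X=\{Z_i\}\cup\{W_j:j\in T_i\}$. Each operator in $\mathcal X$ has a nonzero $Z_i$-coefficient, so it raises the order by exactly one. Let $N\subseteq\Omega$ be the submodule generated by all elements annihilated by some operator in $\mathcal X$. We claim that

$$
M\cap N=0. \tag{8}
$$

Suppose $0\ne\omega\in M\cap N$. Then $\omega\in N'=\sum_{t=1}^\tau\mathcal A\eta_t$ for some $\eta_t$ with $X_t\eta_t=0$ and $X_t\in\mathcal X$. Let $\mathcal A_e$ denote the operators of order at most $e$. Put $N'_e=\sum_t\mathcal A_e\eta_t$ and $P=X_1\cdots X_\tau$.

Operators commute up to lower-order terms. For $Q\in\mathcal A_e$, we can therefore move $X_t$ to the right in $PQ\eta_t$, where it annihilates $\eta_t$. Thus

$$
PN'_e\subseteq N'_{e+\tau-1}.
$$

The graded module of $N'$ is finitely generated over the graded ring of $\mathcal A$, which is a polynomial ring and hence Noetherian. So the graded submodule of $M\cap N'$ has finitely many homogeneous generators. Lift them to $\mu_1,\dots,\mu_h\in M\cap N'$. Induction on $e$ gives $M\cap N'_e\subseteq\sum_t\mathcal A_e\mu_t$. Hence elements of $M\cap N'_e$ have order at most $e+C$, for a constant $C$.

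If $\omega\in N'_{e_0}$, it follows that $P^b\omega$ has order at most $e_0+b(\tau-1)+C$. But its order is at least $b\tau$. This is impossible for large $b$, which proves (8).

*Step 3: the density equation.* We have $p_u=q_uJ$, where $J=\pm\det(Z_l\hat z_j)$. Jacobi's formula gives

$$
\frac{\delta J}{J}=\sum_{j,l}(W_jz_l)\,Z_l\delta\hat z_j=\sum_lZ_lv_l+\frac{v(J)}J .
$$

For $l\ne i$, the element $\delta p_{u,l}/p_{u,l}$ is annihilated by $Z_i$. Each $\hat\delta q_{u,j}/q_{u,j}$ is annihilated by $W_{j'}$ for $j'\in T_i\setminus\{j\}$, and such a $j'$ exists because $|T_i|\ge2$. All these elements lie in $N$. Applying $\delta$ logarithmically to $p_u=q_uJ$ therefore gives

$$
a_u\equiv\sum_lZ_lv_l+\frac{v(p_u)}{p_u}\pmod N. \tag{9}
$$

*Step 4: counting.* If $f$ is $i$-inert, then $\delta f$ and $\hat\delta f$ lie in $N$, and so does $v(f)$. Suppose the lemma fails. Then the $\mathbb F$-span $E$ of $v_1,\dots,v_n$ in $\Omega/N$ has dimension at most $m-1$.

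By (9), $E$ contains the $m-1$ classes of $a_u-a_0$, $u\geq1$. These are independent by (8), so they span $E$. Equation (9) for $u=0$, together with (8), now gives $a_0\in\sum_{u\ge1}\mathcal A(a_u-a_0)$. This contradicts the independence of the $Z_i^sa_u$. ∎

**Proof of Theorem 4.** Take a solution with no more edges than $g$, and suppose $\hat z_j$ is mixed. By Lemma 1, we can choose $\mathbf z^0$ as above so that two of the $W_jz_i$ are nonzero there. By invertibility, the two corresponding sets $T_i$ cannot both equal $\{j\}$. So some inclusion-maximal set $T$ among $T_1,\dots,T_n$ contains $j$ and has $|T|\ge2$. Define

$$
S=\{i:T_i=T\},\qquad B=\bigcap_{l\in T}\mathrm{Ch}(\hat z_l),\qquad B'=B\cap\bigcup_{i\in S}\mathrm{Ch}(z_i).
$$

The rows of $(W_lz_i)$ with $i\in S$ are independent and supported on $T$, so $|S|\le|T|$.

Fix $i\in S$. By maximality of $T$, every $z_l$ with $l\notin S$ is $i$-inert. Every $x_k$ with $k\notin\mathrm{Ch}(z_i)\cup B$ is also $i$-inert. By Lemma 3, the vectors $\xi\in\mathbb F^n$ annihilated by all their gradients form a space of dimension at least $m$.

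Each such $\xi$ is supported on $S$, and $J_g\xi$ is supported on $\mathrm{Ch}(z_i)\cup B'$. Since $J_g$ is injective over $\mathbb F$,

$$
|T|\ge|S|\ge m,\qquad|\mathrm{Ch}(z_i)\cup B'|\ge m\quad\text{for all }i\in S. \tag{10}
$$

As $m\ge2D-1>D$, the set $B'$ is nonempty. Choose $i\in S$ with a child in $B'$. Then (10) gives $2D-1\le D+|B'|-1$, so $|\mathrm{Ch}(\hat z_j)|\ge|B|\ge D$.

Thus every mixed variable has at least $D$ children. By part 2 of Lemma 1, each has exactly $D$. All $\hat z_l$ with $l\in T$ are mixed, because $|S|\ge2$. They therefore all have the same set of children $B$, of size $D$. Their columns in $J_{\hat g}$ are independent, so $|T|\le D<m$, contradicting (10). Hence no variable is mixed, and the solution is disentangled. ∎

## Appendix B: Related Works

### B.1 Identifiability from Sparsity and Few Domains

Li et al. (2025) is the closest work, and the question studied here comes from it. Single-domain results based on Jacobian sparsity (Zheng et al., 2022; 2026; Matthes et al., 2026) need conditions that exclude cancellations between Jacobian columns. Montagna (2026) and Montagna & Locatello (2026) obtain identifiability from three environments for acyclic causal models, where the mixing is triangular and faithfulness is assumed. Theorems 3 and 4 restrict only the number of children. We know of no earlier guarantee for this whole class with a number of domains independent of $n$, and of no matching lower bound.

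Special distributions with several sparse independent factorizations are known on trees (Massam & Wesołowski, 2004; Gyotoku et al., 2026). Theorem 1 uses a different construction, which gives full-rank changes on all sets of up to $cn$ sources.

### B.2 Origins of the Techniques

Measure-preserving maps and flows are standard sources of counterexamples in nonlinear ICA (Hyvärinen & Pajunen, 1999; Buchholz et al., 2022). The field $X$ in Appendix A.3 is that of Nambu (1973). Expansion is used in Theorem 1 as in expander codes (Sipser & Spielman, 1996). The factor two in Corollary 1 parallels the one in uniform sparse recovery (Donoho & Elad, 2003).

In web geometry, (2) is called an abelian relation. The bound (3) resembles the bound $n+1$ on the number of such relations among $2n$ foliations of $\mathbb R^n$ in general position (Chern & Griffiths, 1978), but it needs no general position and does not grow with $n$. The matrix $(\lambda_{ij})$ is the relative gain array of Bristol (1966). Lemma 3 combines the linearization of Johnson (1969) with the standard comparison of good filtrations (Coutinho, 1995).
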